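\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}

\title{The Stream Complexity of Greedy Pool-Based Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A greedy pool-based learner receives $m$ unlabeled examples and requests $q$ labels, each time for the example that maximizes a history-dependent utility. Sabato and Hess (COLT 2016) asked whether a stream algorithm, which must label an example on arrival or never, can emulate such a learner with exactly $q$ labels and a stream length linear in $q$. They also asked what approximate emulation can save, and conjectured that a constant factor more labels saves only a constant factor of the stream. We answer both questions and prove the conjecture. For $q\le m/2$ and an unknown distribution: (1) the optimal expected stream length for exact emulation with $q$ labels is exactly $(q+1)m-1$; (2) the optimal fixed stream length for emulation with $q$ labels up to total variation distance $\eps\in[e^{-m},1/4]$ is $\Theta(m(q+\log\log(1/\eps)))$; and (3) a stream of length $\Omega(qm)$ is needed even if the label budget is raised to any constant fraction of $m$ smaller than one.
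\end{abstract}

\section{Introduction}

Active learning has two standard protocols. In the pool-based protocol \cite{LG}, the learner sees a sample of $m$ unlabeled examples and requests the labels of $q$ of them, adaptively and in any order. In the stream-based protocol \cite{CAL}, examples arrive one at a time, and a label can be requested only at the moment of arrival. Many pool-based methods are greedy, or \emph{utility-based}: they score the unlabeled examples using the labels seen so far, and query the one with the highest score. Uncertainty sampling \cite{LG}, generalized binary search \cite{Das} and adaptive submodular maximization \cite{GK} all have this form.

Suppose that such a method works well for choosing which of $m$ registered users to survey, and that we now wish to survey visitors who appear once and leave. If a stream algorithm could produce a labeled set with the same distribution, then every guarantee of the pool method, proved or empirical, would carry over. How many visitors must it see, and how many must it survey?

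Sabato and Hess \cite{SH16} formalized this emulation problem. They gave an emulator for arbitrary pool algorithms that uses exactly $q$ labels, with a bound of $m^2(em/(q-1))^{q-1}$ on the expected stream length. For utility-based algorithms and $q\le m/2$ they reduced the length to $O(qm)$ by solving secretary problems repeatedly. Failed attempts waste labels, so this emulator requests about $eq$ of them. They also proved a lower bound of $\Omega(qm/\log(2q))$ for exact emulation with exactly $q$ labels.

Their work leaves three problems about utility-based algorithms. The first is whether exactly $q$ labels and a stream length linear in $q$ can be achieved together. The second is whether relaxing exact equivalence allows shorter streams. The third concerns extra labels. They conjectured that a constant factor more labels improves the stream length by at most a constant factor, and they expected the length to decrease smoothly to $m$ as the label budget grows to $m$.

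\subsection{Our Contribution}

We resolve these three problems. Our algorithms know nothing about the distribution, and they access the utility only through comparisons.

\paragraph{Structural Contribution.}
We show that extra labels and approximation have a sharp joint threshold. Consider an emulator with total variation error $\eps$ that requests $b$ labels in expectation. If $\eps+b/m=1$, a stream of length $m$ is enough: give up with probability $\eps$, and otherwise label the first $m$ examples. If $\eps+b/m\le1-\gamma$ for any constant $\gamma>0$, then the expected length is $\Omega(qm)$ in the worst case (Proposition~\ref{prop:labels}). This holds even when the distribution is known. It proves the conjecture of \cite{SH16} whenever the enlarged budget is at most $(1-\gamma)m$; a restriction of this kind is necessary, since $m$ labels make the problem trivial. It also shows that the order of the stream length does not improve until the budget is $(1-o(1))m$.

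\paragraph{Quantitative Contribution.}
Table~\ref{tab} lists our bounds. With exactly $q$ labels, we determine the optimal expected length with no loss in the constant or in lower-order terms.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & Previous \cite{SH16} & This paper\\
\hline
Exact, $q$ labels, expected length &
\begin{tabular}{c}$\Omega(qm/\log(2q))$\\ $\le m^2(em/(q-1))^{q-1}$\end{tabular} & $(q+1)m-1$\\
\hline
Exact, $eq$ to $(1-\gamma)m$ labels, expected length & $O(qm)$ & $\Theta_\gamma(qm)$\\
\hline
Error $\eps$, $q$ labels, fixed length & -- & $\Theta\big(m(q+\log\log\frac1\eps)\big)$\\
\hline
\end{tabular}
\caption{Worst-case stream length for $q\le m/2$ and $e^{-m}\le\eps\le1/4$. The upper bounds are Theorems~\ref{thm:exact} and~\ref{thm:deadline}. The lower bounds are Propositions~\ref{prop:exact}, \ref{prop:labels} and~\ref{prop:loglog}.}
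\label{tab}
\end{table}

In the last row, the number of labels and the accuracy contribute additively. In particular, when $q\ge\log m$, error $e^{-m}$ costs only a constant factor more than error $1/4$.

\subsection{Our Techniques}

\paragraph{Exact Emulation.}
Given the history, the next query of the pool algorithm is the best of $m-i+1$ independent draws from a conditional distribution \cite{SH16}. Correa, D\"utting, Fischer and Schewior \cite{CDFS} showed how to stop at an element distributed as the best of $n$ draws, by comparing each arrival with $n-1$ randomly chosen earlier observations. Applying this in each round gives a stream of length about $2qm$, half of which is spent collecting observations to compare with. We show that the observations left over from one round are a valid sample for the next, and that there are always enough of them. This gives the optimal length.

\paragraph{Emulation under a Deadline.}
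The waiting times of the first algorithm have geometric tails. To obtain a doubly exponential tail, we relax the acceptance rule whenever a block of arrivals ends without a selection. The algorithm keeps a \emph{level} $j$. At level $j\ge1$ it accepts any element whose rank in a random comparison set is at most $2^j$, so the bound on the failure probability of a block is squared from one level to the next. This is a rank version of the squared-quantile schedule that Ezra and Garbuz \cite{EG} run after a distribution-preserving first phase. Doubly exponential threshold schedules for prophet inequalities appear earlier in \cite{BCDV,BCDEFV}.

Those works select one value from a known distribution and need only dominate the offline maximum. We must match the joint law of $q$ selections. Moreover, restarting the schedule in every round would let each round climb through the levels again. We therefore lower the level by just one after a selection, which makes the bound additive but correlates the rounds. To remove the correlation, the algorithm computes the posterior distribution of its own level given the ranks it has accepted. At level $0$ it samples from the residual distribution that cancels the bias of all the other levels. We prove that the posterior weights stay doubly exponentially small along every run, so the residual is always nonnegative.

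\paragraph{Hardness.}
For the exact bound, we construct a utility that forces every exact emulator to query in the same order as the pool algorithm. For the threshold, we express a beam search as a utility-based algorithm. It finds a long chain of examples in which each link has probability about $1/m$. A first-moment argument, organized by the arrival order of the chain, shows that a short stream with $(1-\gamma)m$ labels is unlikely to yield such a chain.

\subsection{Further Related Work}

The bounds and questions above are quoted from the 2016 paper \cite{SH16}. Its journal version \cite{SH18} also studies a precognitive stream, whose elements are known in advance. Fujii and Kashima \cite{FK} convert pool methods with suitable submodular objectives into stream methods; their guarantees concern the objective value rather than the law of the output.

\paragraph{Online Selection.}
The competition complexity of prophet inequalities \cite{BCDV,BCDEFV,EG} measures how many more observations an online rule needs to approach the expected offline maximum. The exchangeability argument behind our rank lemma is the one in \cite{CDFS}, and it also underlies the independence of online conformal $p$-values \cite{Vovk}.

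\paragraph{Rejection Sampling.}
Sampling from the part of the target that is not yet covered is the principle of greedy rejection sampling \cite{HJMR}. Block and Polyanskiy \cite{BP} study approximate rejection sampling with a fixed number of proposals. That a sequential sampler must wait, in expectation, at least the supremum of the density ratio is a known fact (see \cite{GF}), which we reprove in the form we need. Comparing a limited search with a first-moment bound is standard for randomly weighted trees (see \cite{Ald}).

\section{Model}

\paragraph{Utility-Based Pool Algorithms.}
Let $D$ be a distribution over pairs $(x,y)\in\X\times\Y$ of an element and a label, where $\X$ and $\Y$ are standard Borel spaces. Let $D_X$ be its marginal on $\X$. A \emph{history} is a finite sequence of pairs, and a \emph{utility} is a measurable real function $U(x,h)$ of an element and a history.

The pool consists of $m$ independent draws from $D$, with the labels hidden. Let $h_0$ be the empty history. In round $i=1,\dots,q$, the pool algorithm selects the unselected element $x_i$ that maximizes $U(\cdot,h_{i-1})$, observes its label $y_i$, and appends $(x_i,y_i)$ to form $h_i$. It outputs the set of pairs in $h_q$.

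As in \cite{SH16}, we exclude ties: we consider only distributions under which $U(x,h)$ has no atoms for any $h$. Since our algorithms use only comparisons, they also handle ties that are broken by independent uniform tags attached to the elements. Within round $i$, the words ``best'', ``beats'' and ``rank'' refer to $U(\cdot,h_{i-1})$, and the best element has rank $1$.

\paragraph{Stream Complexity.}
A stream algorithm reads the elements of an infinite sequence of independent draws from $D$. After reading an element it may select it, and then it observes the label. It may store unselected elements, but it cannot select them later. It may be randomized, and it halts almost surely, with either a set of $q$ selected pairs or a failure symbol $\bot$ as output. We write $N$ for the number of elements it reads and $B$ for the number it selects. It knows $U$, $m$ and $q$.

\begin{definition}[Emulation]
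A stream algorithm \emph{$\eps$-emulates} the pool algorithm on $D$ if the total variation distance between their outputs is at most $\eps$. It is an \emph{$\eps$-emulator} if this holds for every $D$, and an \emph{exact emulator} if in addition $\eps=0$.
\end{definition}

Our lower bounds use only this definition, in which the output is unordered. Our algorithms reproduce the ordered history $h_q$. Throughout, $\log$ has base $2$, $[k]=\{1,\dots,k\}$, and $n_i=m-i+1$.

\paragraph{Admissible Elements.}
An element is \emph{admissible} in round $i$ if it would have lost in all earlier rounds, that is, if it belongs to
\[
\X_i=\{x: U(x,h_{l-1})<U(x_l,h_{l-1})\text{ for all }l<i\}.
\]
A stream algorithm can test this condition. Let $\mu_i=D_X(\X_i)$, and let $P_i$ be $D_X$ conditioned on $\X_i$. The next lemma is implicit in \cite{SH16}.

\begin{lemma}\label{lem:pool}
The history of the pool algorithm satisfies the following.
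\begin{enumerate}
\item[(a)] Given $h_{i-1}$, the element $x_i$ is distributed as the best of $n_i$ independent draws from $P_i$, and $y_i$ is drawn from $D(\cdot\mid x_i)$.
\item[(b)] $\E[1/\mu_i]=m/n_i$. For $i\ge2$, $\mu_i$ is distributed as the $(i-1)$-th largest of $m$ independent uniform variables on $[0,1]$.
\end{enumerate}
\end{lemma}

Part (a) determines the law of $h_q$. Hence a stream algorithm whose selections satisfy (a) is an exact emulator, and it satisfies (b) too.

\paragraph{Sampled Ranks.}
Given a set $R$ of at least $k-1$ elements, the \emph{$k$-rank of $x$ against $R$} is the rank of $x$ within $\{x\}\cup Q$, where $Q$ is a uniformly random subset of $R$ of size $k-1$. The subset is drawn afresh each time. The following lemma is a variant of the fresh-samples argument of \cite{CDFS}. We need it for all ranks, together with part (c).

\begin{lemma}\label{lem:rank}
Let $v_1,v_2,\dots$ be independent draws from a distribution $P$, ordered by a score that has no atoms. Fix $s\ge k-1$. For $t>s$, let $\rho_t$ be the $k$-rank of $v_t$ against $\{v_1,\dots,v_{t-1}\}$, and let $R_t$ be the set of those $v_1,\dots,v_{t-1}$ that $v_t$ beats.
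\begin{enumerate}
\item[(a)] The ranks $\rho_{s+1},\rho_{s+2},\dots$ are independent and uniform on $[k]$.
\item[(b)] Given $\rho_{s+1},\dots,\rho_t$, the element $v_t$ is distributed as the $\rho_t$-th best of $k$ independent draws from $P$.
\item[(c)] Given $\rho_{s+1},\dots,\rho_t$, $v_t$ and $|R_t|$, the set $R_t$ is an i.i.d.\ sample from $P$ conditioned on being beaten by $v_t$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}.

\section{Stream Complexity of Exact Emulation}

Algorithm~\ref{alg:exact} keeps a reservoir $R$ of unlabeled admissible elements. It selects the first admissible arrival that beats $m-i$ random members of the reservoir. The reservoir is filled once, at the start. After a selection, the algorithm deletes only the members that have become inadmissible.

\begin{algorithm}[h]
\caption{Exact emulation with optimal expected length}\label{alg:exact}
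\begin{algorithmic}[1]
\State Read $m-1$ elements and store them in $R$
\For{$i=1,\dots,q$}
\Repeat
\State Read elements until one belongs to $\X_i$, and call it $x$
\State Let $\rho$ be the $n_i$-rank of $x$ against $R$, and then add $x$ to $R$
\Until{$\rho=1$}
\State Select $x_i=x$ and observe $y_i$
\State $R\gets R\cap\X_{i+1}$
\EndFor
\State Output the $q$ selected pairs
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
For every utility and all $1\le q\le m$, Algorithm~\ref{alg:exact} is an exact emulator that selects exactly $q$ elements. For every $D$, it satisfies $\E[N]=(q+1)m-1$.
\end{theorem}

\begin{proof}
We prove by induction that the following invariant holds at the start of round $i$:
\begin{quote}
$|R|\ge n_i-1$, and given $h_{i-1}$ and $|R|$, the set $R$ is an i.i.d.\ sample from $P_i$.
\end{quote}
It holds for $i=1$. Assume it for $i$, and condition on $h_{i-1}$ and $s=|R|$. List $R$ in a uniformly random order, followed by the subsequent admissible arrivals. This is an i.i.d.\ sequence from $P_i$, so Lemma~\ref{lem:rank} applies with $k=n_i$.

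The round ends at the first $t>s$ with $\rho_t=1$. For each value of $t$, part (b) shows that $x_i$ is distributed as the best of $n_i$ draws from $P_i$. The decision to select did not use the label, so given everything else, $y_i$ is drawn from $D(\cdot\mid x_i)$. This is the condition in Lemma~\ref{lem:pool}(a).

The new reservoir is $R_t$. It contains the $n_i-1$ elements that $x_i$ has just beaten, so its size is at least $n_{i+1}-1$. By part (c), given $s$, $t$, $h_i$ and its size, it is an i.i.d.\ sample from $P_{i+1}$. Averaging over $s$ and $t$ gives the invariant for $i+1$. Thus the emulation is exact.

It remains to compute the length. By part (a), the number of admissible arrivals in round $i$ is geometric with mean $n_i$. Given $h_{i-1}$, the gaps between admissible arrivals have mean $1/\mu_i$ and are independent of the ranks. Therefore
\[
\E[N]=m-1+\sum_{i=1}^q n_i\,\E[1/\mu_i]=m-1+qm,
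\]
where the last equality is Lemma~\ref{lem:pool}(b).
\end{proof}

\section{Stream Complexity under a Deadline}

We now give a second exact emulator, whose length has a much lighter tail. Stopping it at a deadline gives an optimal $\eps$-emulator. In this section $1\le q\le m/2$, and
\[
K=4m,\qquad J=\lceil\log m\rceil .
\]
Note that $J\ge1$ and $2^J\le2m$.

The algorithm bases its decisions on $K$-ranks. Among $K$ ordered elements, the best member of a random subset of size $n_i$ has rank $r$ with probability
\[
\pi_i(r)=\binom{K-r}{n_i-1}\Big/\binom{K}{n_i}.
\]
Consequently, if $r\sim\pi_i$, then the $r$-th best of $K$ independent draws is distributed as the best of $n_i$ draws. The goal of round $i$ is thus to accept a rank with law $\pi_i$.

A round is divided into \emph{blocks}, each run at a level $j\in\{0,\dots,J\}$. A block at level $j<J$ \emph{fails} if it examines $5K$ admissible arrivals without accepting one. A block at level $J$ continues until it accepts. At level $j$, each admissible arrival will be accepted with probability $2^j/K$, so the failure probabilities are
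\[
f_j=(1-2^j/K)^{5K}\quad(0\le j<J),\qquad f_J=0 .
\]

Besides its actual level, the algorithm keeps a probability vector $\alpha=(\alpha_0,\dots,\alpha_J)$. At the start of round $i$ it computes
\begin{equation}\label{eq:defs}
\begin{aligned}
\beta_0&=\alpha_0,\qquad \beta_j=\alpha_j+f_{j-1}\beta_{j-1} &&(1\le j\le J),\\
g_j(r)&=\beta_j(1-f_j)\,2^{-j}\,\mathbf 1[r\le2^j] &&(1\le j\le J),\\
g_0(r)&=\pi_i(r)-\sum_{j=1}^J g_j(r),\qquad \nu(r)=\frac{g_0(r)}{\beta_0(1-f_0)} .
\end{aligned}
\end{equation}
After accepting rank $r$, it replaces $\alpha$ by the vector
\begin{equation}\label{eq:update}
\alpha'_0=\frac{g_0(r)+g_1(r)}{\pi_i(r)},\qquad
\alpha'_j=\frac{g_{j+1}(r)}{\pi_i(r)}\quad(1\le j<J),\qquad \alpha'_J=0 .
\end{equation}
These are the beliefs of an observer who sees the accepted ranks but not the levels. For this observer, $\alpha_j$ is the probability that the round starts at level $j$, $\beta_j$ is the probability that it runs a block at level $j$, and $g_j(r)$ is the probability that it ends there with rank $r$.

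\begin{algorithm}[h]
\caption{Exact emulation with a doubly exponential tail}\label{alg:deadline}
\begin{algorithmic}[1]
\State $j\gets0$ and $\alpha\gets(1,0,\dots,0)$
\For{$i=1,\dots,q$}
\State Compute $g_0,\dots,g_J$ and $\nu$ by \eqref{eq:defs}
\State Let $R$ consist of the next $K-1$ admissible arrivals, and start a block
\Repeat
\State Read elements until one belongs to $\X_i$, and call it $x$
\State Let $r$ be the $K$-rank of $x$ against $R$, and then add $x$ to $R$
\State If $j=0$, accept $x$ with probability $\nu(r)$; if $j\ge1$, accept $x$ when $r\le2^j$
\If{$j<J$ and the current block has rejected $5K$ admissible arrivals}
\State $j\gets j+1$, and start a new block
\EndIf
\Until{$x$ is accepted}
\State Select $x_i=x$, observe $y_i$, and let $r_i=r$
\State $j\gets\max\{j-1,0\}$, and update $\alpha$ by \eqref{eq:update}
\EndFor
\State Output the $q$ selected pairs
\end{algorithmic}
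\end{algorithm}

\begin{theorem}\label{thm:deadline}
For every utility and all $1\le q\le m/2$, Algorithm~\ref{alg:deadline} is an exact emulator that selects exactly $q$ elements. There is an absolute constant $C$ such that for every $D$ and every $\eps\in[e^{-m},1/4]$,
\[
\Pr\big[N>Cm\,(q+\log\log(1/\eps))\big]\le\eps .
\]
In particular, halting with $\bot$ at this deadline gives an $\eps$-emulator.
\end{theorem}

The algorithm itself does not depend on $\eps$. We first check that its acceptance probabilities are valid.

\begin{lemma}\label{lem:valid}
In every round of every run, $\alpha$ and $\nu$ are probability vectors, and $\beta_j\le8^{-2^j}$ for all $j\ge1$.
\end{lemma}

\begin{proof}
We have $\pi_i(1)=n_i/K\ge1/8$. For $r<2m$, we have $\pi_i(r+1)/\pi_i(r)=1-\frac{n_i-1}{K-r}\ge\frac12$. Hence
\begin{equation}\label{eq:pi}
\pi_i(r)\ge2^{-r-2}\qquad\text{for all }r\le2m .
\end{equation}
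We show by induction on the round that $\alpha$ is a probability vector satisfying
\begin{equation}\label{eq:inv}
\alpha_j\le\tfrac12\,8^{-2^j}\qquad\text{for all }j\ge1 .
\end{equation}
This holds initially. Suppose that it holds at the start of round $i$. Then $\beta_j\le\alpha_0+\dots+\alpha_j\le1$ for all $j$. For $j\ge1$,
\[
f_{j-1}\le e^{-5\cdot2^{j-1}}\le12^{-2^j}\le\tfrac12\,8^{-2^j},
\]
and so $\beta_j\le\alpha_j+f_{j-1}\le8^{-2^j}$. Since $g_j$ is supported on $r\le2^j\le2m$, Inequality~\eqref{eq:pi} gives
\begin{equation}\label{eq:ratio}
g_j(r)\le8^{-2^j}\cdot2^{-j}\cdot2^{2^j+2}\,\pi_i(r)=2^{2-j}\,4^{-2^j}\,\pi_i(r)\qquad(j\ge1,\ r\in[K]).
\end{equation}
These coefficients sum to less than $1$, so $g_0\ge0$. The recursion for $\beta$ and the equality $f_J=0$ imply $\sum_{j=0}^J\beta_j(1-f_j)=\sum_j\alpha_j=1$. Therefore $\sum_rg_0(r)=\beta_0(1-f_0)$, which is positive by \eqref{eq:inv}. Thus $\nu$ is a probability vector.

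Any accepted rank $r$ has $\pi_i(r)>0$, and $\sum_{j\ge0}g_j(r)=\pi_i(r)$. So $\alpha'$ is a probability vector. For $1\le j<J$, Inequality~\eqref{eq:ratio} gives $\alpha'_j\le4^{-2^{j+1}}=16^{-2^j}\le\frac12\,8^{-2^j}$. This is \eqref{eq:inv} for the next round.
\end{proof}

\paragraph{Exactness.}
Let $G_i=(h_{i-1},r_1,\dots,r_{i-1})$. All the quantities in \eqref{eq:defs} are functions of $G_i$.

\begin{lemma}\label{lem:posterior}
Given $G_i$, round $i$ starts at level $j$ with probability $\alpha_j$, and runs a block at level $j$ with probability $\beta_j$. Moreover, $(x_i,y_i)$ has the law in Lemma~\ref{lem:pool}(a).
\end{lemma}

\begin{proof}
The claim about the starting level holds for $i=1$. We assume it for round $i$, prove the other claims for that round, and deduce it for round $i+1$.

Condition on everything before round $i$. The admissible arrivals of the round are i.i.d.\ from $P_i$. By Lemma~\ref{lem:rank}(a), with $k=K$ and $s=K-1$, their ranks are independent and uniform on $[K]$. At level $j\ge1$, an arrival is accepted with probability $2^j/K$, and the accepted rank is uniform on $[2^j]$. At level $0$, it is accepted with probability $\sum_r\nu(r)/K=1/K$, and the accepted rank has law $\nu$. In both cases a block fails with probability $f_j$, whatever happened in earlier blocks. In particular, the round ends almost surely.

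Now condition only on $G_i$. A block is run at level $j$ if the round starts there, or if a block at level $j-1$ fails. By the recursion in \eqref{eq:defs}, this has probability $\beta_j$. Writing $\Lambda$ for the level at which the round accepts, we obtain
\[
\Pr[\Lambda=j,\ r_i=r\mid G_i]=g_j(r)\qquad(0\le j\le J).
\]
Summing over $j$ shows that $r_i$ has law $\pi_i$.

Within the round, all decisions depend only on $G_i$, the starting level, the ranks seen so far and independent coins. Apply Lemma~\ref{lem:rank}(b) at each possible acceptance time. It shows that given $(G_i,\Lambda,r_i)$, the element $x_i$ is distributed as the $r_i$-th best of $K$ draws from $P_i$. Its label is drawn from $D(\cdot\mid x_i)$. Averaging over $r_i\sim\pi_i$ gives the law in Lemma~\ref{lem:pool}(a).

The conditional law of $(x_i,y_i)$ just described does not involve $\Lambda$. Hence $\Lambda$ and $(x_i,y_i)$ are independent given $(G_i,r_i)$, and
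\[
\Pr[\Lambda=j\mid G_{i+1}]=g_j(r_i)/\pi_i(r_i).
\]
The next round starts at level $\max\{\Lambda-1,0\}$, whose conditional law is therefore \eqref{eq:update}.
\end{proof}

It follows that Algorithm~\ref{alg:deadline} is an exact emulator.

\paragraph{Stream Length.}
Let
\[
L=\ln(1/\eps),\qquad t=\lceil\log\max\{L,q,2\}\rceil,\qquad A=44qm+20tm .
\]
Since $1\le L\le m$, we have $1\le t\le J$ and $t\le q+\log L+1$. It therefore suffices to prove that $\Pr[N>512A]\le\eps$. We split this event into three cases.

\paragraph{Case 1: some block is run at level $t$.}
By Lemmas~\ref{lem:valid} and~\ref{lem:posterior} and a union bound over the rounds, this has probability at most
\[
q\,8^{-2^t}\le q\,2^{-q}\,4^{-L}\le\eps/2 .
\]

\paragraph{Case 2: $\mu_q<1/256$.}
This is impossible for $q=1$. For $q\ge2$, Lemma~\ref{lem:pool}(b) bounds its probability by the probability that at least $m/2$ of $m$ uniform variables fall below $1/256$. That is at most $2^m\,256^{-m/2}=8^{-m}\le\eps/4$, where we used $m\ge2$ and $\eps\ge e^{-m}$.

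\paragraph{Case 3: neither of these holds, and $N>512A$.}
The level starts at $0$, rises by one after each failed block, and falls by at most one after each selection. In this case it never reaches $t$. The last block is preceded by $q-1$ selections, so at most $(t-1)+(q-1)$ blocks fail. There are thus fewer than $2q+t$ blocks, all at levels below $J$. Including the reservoirs, the algorithm reads at most $qK+5K(2q+t)=A$ admissible elements.

On the other hand, $\mu_i\ge\mu_q\ge1/256$ in every round. As long as the algorithm is in a round with $\mu_i\ge1/256$, each arrival is admissible with conditional probability at least $1/256$. The probability of this case is therefore at most
\[
\Pr[\Bin(512A,1/256)\le A]\le e^{-A/4}\le e^{-11m}\le\eps/4,
\]
where the first inequality is a Chernoff bound.

The three bounds sum to $\eps$, which proves Theorem~\ref{thm:deadline}.

\section{Hardness Results}

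We prove three lower bounds. The first shows that the length in Theorem~\ref{thm:exact} cannot be reduced at all.

\begin{proposition}\label{prop:exact}
For all $1\le q\le m/2$, there are a utility and a distribution on which every exact emulator that selects exactly $q$ elements has $\E[N]\ge(q+1)m-1$.
\end{proposition}

\begin{proof}
Let $\X=\Y=[0,2]$. Let $U(x,h_0)=x$. For a nonempty history $h$, let $U(x,h)$ be the distance from $x$ to the nearest \emph{label} in $h$. For $\theta\in(0,1]$, define $D_\theta$ as follows. The element is uniform on $[0,1]$ with probability $\theta$, and uniform on $[1,2]$ otherwise. The label is independent and uniform on $[0,2]$.

Fix an exact emulator $\ALG$ that selects exactly $q$ elements. In this proof, $(x_i,y_i)$ is its $i$-th selection, $\tau_i$ is the time of that selection, and $h_i$ lists its first $i$ selections. The \emph{greedy order} of a set of $q$ pairs is the order in which the pool algorithm selects them when this set is the whole pool. The output of the pool algorithm was selected in its greedy order, and almost surely no ties occur in that order. By exactness, the output of $\ALG$ almost surely has no such ties either.

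\emph{Step 1: on every $D_\theta$, $\ALG$ almost surely selects in the greedy order.}
Suppose not. Take the least $i$ such that, with positive probability, some $k>i$ has $U(x_k,h_{i-1})>U(x_i,h_{i-1})$. Then $h_{i-1}$ is almost surely a prefix of the greedy order. Fix $k$ such that the event $V$, that $k$ is the least such index, has probability $p>0$.

The event $V$ is determined before $y_k$ is revealed, and each label is uniform given everything observed before it. Hence, for $\eta\in(0,1)$, with probability at least $p(\eta/2)^{q-1}$ the event $V$ occurs and all of $y_k,\dots,y_q$ lie within $\eta$ of $x_i$. In that case the $i$-th element in the greedy order is one of $x_k,\dots,x_q$. So $x_i$ comes later in that order, and its utility when its turn comes is at most $\eta$.

Now consider the pool algorithm. It selects an element of utility at most $\eta$ after round $1$ only if there is a set of at most $q-1$ pool members such that every other pool element lies within $\eta$ of one of their labels. The density of the elements is at most $1$. So for small $\eta$, this has probability at most $2^m(2q\eta)^{m-q+1}$. Exactness gives
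\[
p(\eta/2)^{q-1}\le2^m(2q\eta)^{m-q+1}.
\]
This fails as $\eta\to0$, because $m-q+1>q-1$. Step 1 follows, and hence the ordered history of $\ALG$ satisfies Lemma~\ref{lem:pool}.

\emph{Step 2: on $D_1$, almost surely $\tau_1\ge m$.}
Under $D_\theta$, the first $t$ elements all lie in $[0,1]$ with probability $\theta^t$, and conditioned on this they are distributed as under $D_1$. By Step 1,
\[
\theta^m=\Pr_{D_\theta}[x_1\le1]\ge\theta^t\Pr_{D_1}[\tau_1=t].
\]
Letting $\theta\to0$ shows that $\Pr_{D_1}[\tau_1=t]=0$ for $t<m$.

\emph{Step 3: waiting times on $D_1$.}
Set $\tau_0=m-1$, so that $\tau_i-\tau_{i-1}\ge1$ for all $i\ge1$. Given $h_{i-1}$, let $H\subseteq\X_i$ consist of the elements of highest utility, with $P_i(H)=\eta$. The event $\tau_i-\tau_{i-1}\ge t$ is determined before arrival $\tau_{i-1}+t$, and that arrival lies in $H$ with conditional probability $\eta\mu_i$. Therefore
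\[
1-(1-\eta)^{n_i}=\Pr[x_i\in H\mid h_{i-1}]\le\eta\mu_i\sum_{t\ge1}\Pr[\tau_i-\tau_{i-1}\ge t\mid h_{i-1}].
\]
Dividing by $\eta$ and letting $\eta\to0$ gives $\E[\tau_i-\tau_{i-1}\mid h_{i-1}]\ge n_i/\mu_i$. By Lemma~\ref{lem:pool}(b), $\E[\tau_i-\tau_{i-1}]\ge m$. Thus $\E[N]\ge\E[\tau_q]\ge m-1+qm$.
\end{proof}

The preceding argument relies on very rare events and on the absence of spare labels. The next proposition shows that the order $qm$ depends on neither. Its instance has only one possible label, so it applies in particular to binary labels.

\begin{proposition}\label{prop:labels}
For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that the following holds. For all $1\le q\le m$, there are a utility and a distribution $D$ such that every stream algorithm that $\eps$-emulates the pool algorithm on $D$, with
\[
\eps+\E[B]/m\le1-\gamma,
\]
has $\E[N]\ge c_\gamma\,qm$.
\end{proposition}

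\begin{proof}
Let $\delta=\gamma/20$. Choose an integer $w$, and then $q_0$, both depending only on $\gamma$, such that for all $m\ge q\ge q_0$ and $d=\lfloor\delta q/w\rfloor$,
\begin{equation}\label{eq:params}
3w\Big(\frac{2w^2}{m}+e^{-\delta^2w/4}\Big)^{1/2}\le\frac{\gamma\delta^2}{8}
\qquad\text{and}\qquad w\,e^{-3\delta d}\le\frac\gamma8 .
\end{equation}

Suppose first that $q<q_0$. Take uniform elements on $[0,1]$ and $U(x,h)=x$. Let $p=\min\{1,\ln(2/\gamma)/m\}$. The pool output meets $[1-p,1]$ with probability at least $1-\gamma/2$. So the stream algorithm reads an element of this interval with probability at least $1-\gamma/2-\eps\ge\gamma/2$. This probability is at most $p\,\E[N]$. Hence $\E[N]\ge\gamma m/(2\ln(2/\gamma))$, which suffices. From now on $q\ge q_0$.

\emph{The instance.}
An element $z$ has $2d$ independent coordinates $a_1(z),s_1(z),\dots,a_d(z),s_d(z)$, each uniform on $[0,1)$. A \emph{chain} is a sequence $(z_1,z_2,\dots)$ of at most $d$ elements. Its losses are
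\[
\ell_1=\frac{a_1(z_1)}{w},\qquad \ell_i=\Big(a_i(z_i)+\sum_{l<i}s_i(z_l)\Big)\bmod1\quad(i\ge2).
\]
Its \emph{weight} is $\prod_i\varphi(\ell_i)$, where
\[
\lambda=\frac{1+3\delta}{m},\qquad
\varphi(\ell)=\exp\Big(-\frac m\delta(\ell-\lambda)^+\Big),\qquad
\kappa=\int_0^\infty\varphi(\ell)\,d\ell=\frac{1+4\delta}{m}.
\]
A chain is \emph{heavy} if it consists of $d$ distinct elements and has weight at least $e^{-\delta d}$.

The pool algorithm runs $d$ stages of $w$ rounds each. It starts with the empty chain, and after stage $i$ it holds $w$ chains of length $i$. In stage $i$, the \emph{cost} of an element is the least loss $\ell_i$ obtained by appending it to a chain held at the start of the stage. The utility is minus the cost. Each of the $w$ selected elements is appended to the first chain that attains its cost, and this gives the new chains. The chains are determined by the history, so this defines a utility, and it has no atoms. In the rounds after stage $d$, the utility is $a_1$.

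\emph{The pool algorithm finds a heavy chain.}
Let $M_i$ be the largest cost selected in stage $i$, and condition on the earlier stages. There are $n\ge(1-\delta)m$ unselected elements. The earlier stages used only coordinates with index below $i$, so all coordinates $a_i$ and $s_i$ are still independent and uniform.

For $i\ge2$, each held chain ends in an element that appears in no other held chain. Hence the $w$ offsets $\sum_{l<i}s_i(z_l)\bmod1$ are independent and uniform. An element has cost at most $\lambda$ exactly when its coordinate $a_i$ lies in one of $w$ arcs of length $\lambda$ determined by these offsets. The arcs are disjoint except with probability at most $w^2\lambda\le2w^2/m$. For $i=1$, the corresponding set is the interval $[0,w\lambda]$, and $w\lambda<1$ by \eqref{eq:params}.

When $i=1$ or the arcs are disjoint, the number of unselected elements of cost at most $\lambda$ is $\Bin(n,w\lambda)$. Its mean is at least $(1-\delta)(1+3\delta)w\ge(1+\delta)w$. A Chernoff bound gives
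\[
\Pr[M_i>\lambda]\le2w^2/m+e^{-\delta^2w/4}.
\]
By considering a single held chain, $M_i$ is at most the $w$-th smallest of $n$ independent uniform variables. So $\E[(mM_i)^2]\le m^2w(w+1)/n^2\le9w^2$. The Cauchy--Schwarz inequality and \eqref{eq:params} now give $\E[m(M_i-\lambda)^+]\le\gamma\delta^2/8$.

Every final chain has $\ell_i\le M_i$ for all $i$. The expectation of $\frac m\delta\sum_i(M_i-\lambda)^+$ is at most $\gamma\delta d/8$, so by Markov's inequality,
\begin{equation}\label{eq:poolheavy}
\Pr[\text{the pool output contains a heavy chain}]\ge1-\gamma/8 .
\end{equation}

\emph{A short stream rarely yields a heavy chain.}
Let $b=(1-\gamma/2)m=(1-10\delta)m$ and $T=\lfloor\delta^2dm\rfloor$. Call an element \emph{kept} if it arrives by time $T$ and is among the first $\lfloor b\rfloor$ selections of the stream algorithm. Let $W$ be the total weight of all chains of $d$ distinct kept elements.

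A position in a chain is a \emph{record} if its element arrived later than all the elements before it in the chain. Fix record positions $1=i_1<\dots<i_k\le d$ and their arrival times $t_1<\dots<t_k\le T$, and put $i_{k+1}=d+1$. Let $\mathcal C_0$ contain only the empty chain. Form $\mathcal C_u$ from $\mathcal C_{u-1}$ by appending, in all possible ways, first the element $Z_u$ that arrives at time $t_u$, and then $i_{u+1}-i_u-1$ elements kept before time $t_u$. We allow repetitions among the latter, and we do not require that $Z_u$ is selected. Every chain counted in $W$ with these record positions and times belongs to $\mathcal C_k$.

Let $W_u$ be the total weight of $\mathcal C_u$, and condition on everything before time $t_u$. This fixes $\mathcal C_{u-1}$ and the at most $b$ elements kept so far. Fix one extension of one chain. Its loss at position $i_u$ involves $a_{i_u}(Z_u)$. Its loss at each position $i$ with $i_u<i<i_{u+1}$ involves $s_i(Z_u)$ exactly once. All other terms are fixed. Hence the new losses are independent and uniform on $[0,1)$, except that $\ell_1$ is uniform on $[0,1/w)$. It follows that
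\[
\E[W_u\mid\text{the past}]\le W_{u-1}\,\kappa^{\,i_{u+1}-i_u}\,b^{\,i_{u+1}-i_u-1},
\]
with an additional factor $w$ when $u=1$. Thus $\E[W_k]\le w\kappa^db^{d-k}$. Summing over record positions and times,
\[
\E[W]\le w\kappa^d\sum_{k=1}^d\binom dk\frac{T^k}{k!}\,b^{d-k}
\le w\,e^{T/(\delta m)}\big(\kappa(b+\delta m)\big)^d
\le w\,e^{-4\delta d}.
\]
The second inequality uses $T^k/k!\le(\delta m)^ke^{T/(\delta m)}$. The third uses $T\le\delta^2dm$ and $\kappa(b+\delta m)=(1+4\delta)(1-9\delta)\le e^{-5\delta}$. By Markov's inequality and \eqref{eq:params},
\begin{equation}\label{eq:streamheavy}
\Pr[\text{the kept elements contain a heavy chain}]\le w\,e^{-3\delta d}\le\gamma/8 .
\end{equation}

\emph{Combining the bounds.}
Let $\sigma=\E[B]/m\le1-\gamma$. Then $\Pr[B>b]\le\sigma/(1-\gamma/2)\le\sigma+\gamma/2$. If $B\le b$ and $N\le T$, every selected element is kept. By \eqref{eq:poolheavy} and \eqref{eq:streamheavy},
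\[
\Pr[N>T]\ge\Big(1-\frac\gamma8-\eps\Big)-\Big(\sigma+\frac\gamma2\Big)-\frac\gamma8\ge\frac\gamma4 .
\]
Finally, \eqref{eq:params} forces $d\ge1$, so $d\ge\delta q/(2w)$. Hence $\E[N]\ge\gamma\delta^2dm/4\ge\frac{\gamma\delta^3}{8w}\,qm$.
\end{proof}

It remains to show that a deadline must grow with the accuracy. The proof is a squaring recursion of the type used for prophet inequalities in \cite{BCDV,EG}, adapted to $q$ selections.

\begin{proposition}\label{prop:loglog}
Let the elements be uniform on $[0,1]$, let $U(x,h)=x$, and let $\eps=e^{-L}$ with $0<L\le m$. If a stream algorithm $\eps$-emulates the pool algorithm, and always has $B\le q$ and $N\le T$, then
\[
T\ge\frac m{64}\log\frac{L}{32q}.
\]
\end{proposition}

\begin{proof}
We may assume that $L>32q$. Then $m>32$, and $k=\lfloor m/32\rfloor\ge m/64$. Let $S(t)$ be the probability that fewer than $q$ of the first $t$ arrivals are selected. We claim that for $2q\le s\le L/16$,
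\begin{equation}\label{eq:square}
S(t)\ge e^{-s}\quad\Longrightarrow\quad S(t+k)\ge e^{-2s}.
\end{equation}

Call an element \emph{high} if it is at least $1-8s/m$, and note that $8s/m\le1/2$. Call an output \emph{bad} if it is $\bot$ or contains an element that is not high. The pool output is bad with probability
\[
\Pr[\Bin(m,8s/m)<q]\le2^q(1-4s/m)^m\le e^{-3s},
\]
where the first inequality is Markov's inequality applied to $2^{-\Bin(m,8s/m)}$. Since $\eps\le e^{-3s}$, the stream output is bad with probability at most $2e^{-3s}$.

Independently of the past, none of the arrivals $t+1,\dots,t+k$ is high with probability $(1-8s/m)^k\ge e^{-16sk/m}\ge e^{-s/2}$. If this happens and the $q$-th selection is one of these arrivals, then the output is bad, because $B\le q$. Hence
\[
S(t+k)\ge e^{-s}e^{-s/2}-2e^{-3s}\ge e^{-2s},
\]
where the last inequality holds since $s\ge2$. This proves \eqref{eq:square}.

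Let $u=\lfloor\log(L/(32q))\rfloor$. Starting from $S(0)=1$, apply \eqref{eq:square} with $s=2q\cdot2^j$ for $j=0,\dots,u$. We get $S((u+1)k)\ge e^{-L/8}>\eps$. On the other hand, $S(t)\le\eps$ for all $t\ge T$, since an algorithm that makes fewer than $q$ selections outputs $\bot$. Therefore $T>(u+1)k$.
\end{proof}

Now let $q\le m/2$ and $\eps=e^{-L}\in[e^{-m},1/4]$. Suppose that every utility has an $\eps$-emulator with $B\le q$ and $N\le T$. Proposition~\ref{prop:labels} with $\gamma=1/4$ gives $T\ge c_{1/4}\,qm$. Since $\log(32q)\le5q$, Proposition~\ref{prop:loglog} then gives
\[
m(q+\log L)\le6qm+m\log\frac L{32q}\le\Big(\frac6{c_{1/4}}+64\Big)T .
\]
Thus the deadline in Theorem~\ref{thm:deadline} is optimal up to a constant factor.

\begin{remark}
Proposition~\ref{prop:exact} uses real-valued labels, which the model of \cite{SH16} allows. For binary labels, our results determine the optimal expected length up to a constant factor. We have not optimized $C$ or $c_\gamma$, and we make no claim about the optimal deadline for $\eps<e^{-m}$.
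\end{remark}

\appendix
\section{Missing Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
We show by induction that, given $h_{i-1}$ and the pool positions of its pairs, the $n_i$ unselected pairs are independent draws from $D$ conditioned on $x\in\X_i$. This is clear for $i=1$. For the inductive step, condition also on the position and value of the pair $(x_i,y_i)$ selected in round $i$. This imposes on each other unselected pair, separately, the constraint $U(x,h_{i-1})<U(x_i,h_{i-1})$. These pairs therefore remain independent, and each is now conditioned on $x\in\X_{i+1}$. Part (a) follows, since the selection does not use the hidden labels.

By (a) and the absence of atoms, given $h_{i-1}$, the ratio $\mu_{i+1}/\mu_i$ is distributed as the maximum of $n_i$ independent uniform variables. So these ratios are independent, and their laws do not depend on $U$ or $D$. The reciprocal of the maximum of $n\ge2$ uniform variables has mean $n/(n-1)$. Hence
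\[
\E[1/\mu_i]=\prod_{l<i}\frac{n_l}{n_l-1}=\frac m{n_i}.
\]
To identify the law of $\mu_i$, take uniform elements on $[0,1]$ and $U(x,h)=x$. Then $\mu_i=x_{i-1}$ is the $(i-1)$-th largest element of the pool.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Fix $t>s$. Let $V=\{v_1,\dots,v_{t-1}\}$, as an unordered set, and let $Q\subseteq V$ be the comparison set drawn at time $t$. The earlier ranks $\rho_{s+1},\dots,\rho_{t-1}$ are determined by the permutation that sorts $v_1,\dots,v_{t-1}$ and by the indices of the earlier comparison sets. By exchangeability, this permutation and these indices are independent of $(V,v_t)$. Given all of them and $(V,v_t)$, the set $Q$ is a uniform subset of $V$ of size $k-1$. Hence the earlier ranks are independent of the triple $(V,v_t,Q)$.

The set $Q$ is an i.i.d.\ sample of size $k-1$ from $P$, independent of $v_t$, and $\rho_t$ is a function of $(v_t,Q)$. So $\rho_t$ is uniform on $[k]$, and given $\rho_t=r$, the element $v_t$ is distributed as the $r$-th best of $k$ draws. Together with the independence above, this proves (a) and (b).

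For (c), the same independence lets us drop the conditioning on the earlier ranks. Given $v_t$ and $|R_t|$, the set $R_t$ is an i.i.d.\ sample from $P$ conditioned on being beaten by $v_t$. Given $(V,v_t)$, the law of $\rho_t=k-|Q\cap R_t|$ depends only on $|R_t|$. Conditioning further on $\rho_t$ therefore does not change the law of $R_t$.
\end{proof}

\end{document}
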